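# Products of Powers and the Existence of Optimal Solutions: a Local–Global Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which nonlinear functions can be combined with linear ones, in the objective and in the constraints, so that every finite infimum is attained. We consider finite families of semicontinuous functions which grow like products of powers of norms, each used with a prescribed sign and any number of times. A nonresonance condition, satisfied by almost all real exponents, guarantees attainment without convexity or coercivity of the problem. For semialgebraic functions with no exponent and no total degree equal to 1, this condition is also necessary. In that case it reduces to an explicit test on the exponents, which is either a set of real inequalities or an arithmetic condition involving a single prime. For pure products of powers with rational exponents, the cases with an exponent or a degree equal to 1 are settled as well.

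**Key words.** existence of optimal solutions – Frank–Wolfe theorem – supercoercivity – multiplicative programming – $p$-adic absolute value

**AMS Math. Subj. Class.** 90C26, 90C30, 14P10

## 1. Introduction

Cambini and Carosi [8] study the existence of minimum points over a region which is only closed and unbounded, with cost minimization among their motivations. They arrange several coercivity concepts in a chain of implications, in which existence is strictly stronger than finiteness of the infimum. They characterize existence through a condition on unbounded feasible sequences, and they specialize that condition to the asymptotically-linear regions of Auslender [2].

In applications one would like to know in advance, from the functions out of which a model is built, that a finite infimum is attained. This is known for quadratic [11] and cubic [1] objectives over polyhedra. It is also known for quadratic objectives with one additional convex quadratic or convex polynomial constraint [14, 18], and for convex polynomial programs [3]. Geometric extensions are given in [5, 16] and nondegenerate polynomial programs are treated in [9]. Necessary and sufficient conditions for an individual semialgebraic problem are found in [13, 17].

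Here we consider functions which grow like products of powers, a many-factor version of the $k$-supercoercivity of [8]. The answer is arithmetic. Consider production models made of linear constraints and any number of processes $y\le u^{\alpha_1}v^{\alpha_2}$, with inputs $u,v\ge1$. For the exponents $(2/3,2/3)$, every linear cost with a finite infimum has a minimum. For the exponents $(2/3,3/4)$ this is false. The difference is that in the first case the numerators have a common prime factor.

We first prove that attainment follows from a nonresonance condition on the exponents (Theorem 3), and that almost all real exponents satisfy it (Theorem 1). The main result, Theorem 4, concerns finite families of semialgebraic functions of this growth with no exponent or total degree equal to 1. It shows that attainment depends on the exponents alone, and it lists all the exponents for which attainment holds. The statement is a local–global principle: if no model of any size has an unattained finite infimum, then this is explained by the real absolute value or by one $p$-adic absolute value.

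Several ideas are borrowed. Fixing the admissible constraints and studying everything they define is the viewpoint of [7]. Splitting a sequence along successive directions is standard (see [10]), and passing to logarithms goes back to [4]. Lemma 2 is analogous to Harrison's description of the primes of a field by subsets closed under sums and products [12]. Lemma 4 is inspired by the recovery of multiplication from a nonlinear semialgebraic set [15]. Neither of these two results applies directly, because our sums carry an extra factor and our constraints are one-sided, so we give full proofs.

## 2. Preliminaries

We consider the problem
$$P_D:\qquad \min f(x),\quad x\in D\subseteq\mathbb R^m,$$
and denote by $S_D$ its set of minimum points. We write $a\lesssim b$ if $a\le Kb$ for a constant $K$, and $a\asymp b$ if also $b\lesssim a$.

An *exponent* is a vector $\alpha=(\alpha_1,\dots,\alpha_r)$ with positive entries. Its *degree* is $\deg\alpha=\sum_j\alpha_j$. It is *simple* if $r=1$ and *multiple* otherwise.

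**Definition 1.** A function $g:\mathbb R^{m_1}\times\dots\times\mathbb R^{m_r}\to\mathbb R$, with all $m_j\geq 1$, has *growth* $\alpha$ if it is positive and
$$g(u_1,\dots,u_r)\asymp\prod_{j=1}^r(1+\|u_j\|)^{\alpha_j}$$
on the whole space.

For $r=1$ and $\alpha=k\ge1$, such a function is $k$-supercoercive in the sense of [8]. A product $\prod u_j^{\alpha_j}$ on $u_j\ge1$ is a translate of a restriction of $\prod(1+|w_j|)^{\alpha_j}$.

**Definition 2.** A *dictionary* is a pair $(\mathcal G,\mathcal H)$ of finite families of functions, each having a growth, with those in $\mathcal G$ lower semicontinuous and those in $\mathcal H$ upper semicontinuous. Its *type* is the pair $(\mathcal A,\mathcal B)$ of the sets of their growths.

i) A function is *admissible* if it has the form
$$\ell(x)+\sum_i c_i\,g_i(A_ix)-\sum_i c_i'\,h_i(A_i'x),$$
with $\ell,A_i,A_i'$ affine, $c_i,c_i'\ge0$, $g_i\in\mathcal G$ and $h_i\in\mathcal H$. Repetitions are allowed.

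ii) Problem $P_D$ is *admissible* if $D=\{x:F_1(x)\le0,\dots,F_q(x)\le0\}$ and $f,F_1,\dots,F_q$ are admissible.

iii) The dictionary is *solvable* if $S_D\ne\emptyset$ for every admissible problem with a finite infimum, in any dimension.

**Example 1.** Let $h(u,v)=u^{2/3}v^{3/4}$ and minimize $v-w$ subject to
$$u\le h(1,x),\qquad w\le h(x,1),\qquad x+1\le h(u,v),\qquad x,u,v\ge1.$$
For fixed $x$ the least cost is $x^{2/3}\big((1+1/x)^{4/3}-1\big)$. This is positive and tends to $0$, so the infimum is not attained.

A closed set $Z$ is *asymptotically-linear* if, whenever $z_n\in Z$, $\|z_n\|\to+\infty$, $z_n/\|z_n\|\to d$ and $\rho>0$, we have $z_n-\rho d\in Z$ for large $n$. We use the following special case of known results.

**Proposition 1** ([2]; [8, Corollary 3]). *An affine function bounded below on a nonempty asymptotically-linear set attains its infimum there.*

We also use two facts from [6]. Projections of semialgebraic sets are semialgebraic. A semialgebraic function of one variable has at $+\infty$ a Puiseux expansion, which can be differentiated termwise. Thus, unless it vanishes eventually, it is asymptotic to $cx^k$ with $c\ne0$ and $k$ rational. We call $k$ its *order*.

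**Lemma 1.** *Every sequence in $\mathbb R^N$ has a subsequence of the form*
$$z_n=w_n+\sum_{k=1}^l\tau_{kn}d_k,\qquad l\ge0,$$
*where $w_n$ converges, each $\tau_{kn}\to+\infty$, and $\tau_{kn}/\tau_{k+1,n}\to+\infty$ for $k<l$.*

*Proof.* We use induction on $N$, requiring also $\tau_{1n}/\|z_n\|\to1$ when $l\ge1$. The bounded case is clear. Otherwise we may assume $\|z_n\|\to+\infty$ and $z_n/\|z_n\|\to d_1$. Put $\tau_{1n}=d_1^Tz_n$. The remainder $z_n-\tau_{1n}d_1$ lies in $d_1^\perp$ and is $o(\tau_{1n})$, so the induction hypothesis completes the proof. ∎

## 3. Resonance concepts

If the arguments of a function of growth $\gamma$ have sizes $T^{a_1},\dots,T^{a_r}$, its value has size $T^{a_0}$ with $a_0=\sum\gamma_ja_j$. To record such equations, we use the real vector space with basis the symbols $[a]$, $a>0$, and we put $[0]=0$.

**Definition 3.** A *relation* of $(\mathcal A,\mathcal B)$ is an expression
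$$\varepsilon\Big([a_0]-\sum_j\gamma_j[a_j]\Big),\qquad a_j\ge0,\quad a_0=\sum_j\gamma_ja_j>0,$$
where either $\gamma\in\mathcal A$ and $\varepsilon=1$, or $\gamma\in\mathcal B$ and $\varepsilon=-1$. The positive numbers among $a_0,\dots,a_r$ are its *scales*. A *resonance* is a nonempty finite family of relations having a vanishing linear combination with positive coefficients. The type is *nonresonant* if it has no resonance.

Exchanging $\mathcal A$ and $\mathcal B$ changes all the signs, and hence preserves nonresonance.

**Theorem 1.** *Fix the number and the lengths of the exponents in $\mathcal A$ and in $\mathcal B$. For Lebesgue almost all values of their entries, $(\mathcal A,\mathcal B)$ is nonresonant.*

*Proof.* Write a resonance as a matrix $M$, with a row for each relation and a column for each scale. Then $Ma=0$ and $\lambda^TM=0$ for some vectors $a,\lambda$ with positive entries. The matrix is determined by the exponents and by one of countably many combinatorial patterns. Fix a pattern, and let $W$ be the semialgebraic set of exponents for which such $a$ and $\lambda$ exist.

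Let $M(\theta)$ be the matrix associated with $(\theta\mathcal A,\theta^{-1}\mathcal B)$, $\theta>0$. Its rank is constant outside a finite set of values of $\theta$. Outside this set every kernel vector $a$ extends locally to a differentiable family of kernel vectors. Differentiating $M(\theta)a(\theta)=0$ gives $\lambda^TM'(\theta)a=0$ for every left kernel vector $\lambda$. But if $a$ is positive, every entry of $M'(\theta)a$ is negative, so $\lambda$ cannot be positive.

Hence $W$ meets each of these curves in finitely many points. In logarithmic coordinates the curves are parallel lines, so $W$ is null by Fubini's theorem. ∎

Theorem 1 gives no information on rational exponents, to which we now turn. For a prime $p$, let $|\cdot|_p$ be the $p$-adic absolute value: $|p^vb/b'|_p=p^{-v}$ when the integers $b,b'$ are prime to $p$. It satisfies $|x+y|_p\le\max(|x|_p,|y|_p)$.

**Definition 4.** Let all entries be rational. The *multipliers* of $(\mathcal A,\mathcal B)$ are the entries of the exponents in $\mathcal A$ and the reciprocals of the entries of the exponents in $\mathcal B$. We consider the following conditions.

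$(C_\infty)$ Every entry of every $\alpha\in\mathcal A$ exceeds 1, and $\deg\beta<1$ for every $\beta\in\mathcal B$.

$(C_p)$ Every $\beta\in\mathcal B$ is simple. No nonempty product of multipliers, with repetitions allowed, equals 1. Moreover, there is $t\ge0$ such that
$$|e|_p\le e^t\quad\text{for every multiplier } e,$$
with strict inequality when $e$ is an entry of a multiple exponent.

**Theorem 2.** *A type with rational entries which satisfies $(C_\infty)$, or $(C_p)$ for some prime $p$, is nonresonant.*

*Proof.* Suppose that a resonance exists.

Assume $(C_\infty)$. In a relation coming from $\mathcal A$, the scale $a_0$ exceeds all the other $a_j$. In one coming from $\mathcal B$, it is smaller than the largest of them. So the largest scale of the resonance occurs only with positive coefficients, and it cannot cancel.

Assume $(C_p)$. Since the exponents in $\mathcal B$ are simple, each relation is a positive multiple of an expression $[a]-\sum e_j[a_j]$, where the $e_j$ are multipliers and
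$$a=\sum_je_ja_j.\tag{1}$$
Every scale must be the left side of one of these equations, since otherwise its total coefficient would be negative. Choose one equation for each scale, and regard the scales as unknowns. This rational linear system has a positive solution, hence a positive rational one, which we now use.

Let $\omega$ be the largest value of $|a|_p/a^t$, and take an unknown $a$ attaining it. If its equation came from a multiple exponent, we would have
$$|a|_p\le\max_j|e_j|_p|a_j|_p<\omega\max_{j:\,a_j>0}(e_ja_j)^t\le\omega a^t,$$
which is impossible. So its equation is $a=ea'$, and $|e|_p\le e^t$ shows that $a'$ also attains $\omega$. Repeating the argument we reach a cycle, along which the product of the multipliers is 1. This is a contradiction. ∎

The converse rests on the next lemma. A *monoid* is a subset of $\mathbb Q_{>0}$ which contains 1 and is closed under products. A monoid $E$ is *$c$-additive* if $c\in E$ and $c(k+k')\in E$ for all $k,k'\in E$. By induction on $n$, this implies
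$$c^n(k_1+\dots+k_j)\in E\qquad\text{for } k_i\in E,\ 1\le j\le2^n.\tag{2}$$
We write $E^{-1}=\{1/k:k\in E\}$.

**Lemma 2.** *Let $E$ be a $c$-additive monoid with $c>1$ and $1/c\notin E$, and suppose that $E$ contains a number smaller than 1. Then:*

*i) there are a prime $p$ and $t\ge0$ such that $|s|_p\le s^t$ for all $s\in E$;*

*ii) $E^{-1}$ is not $c'$-additive for any $c'$.*

*Proof.* i) We first find a prime $p$ such that
$$s\in E,\ s<1\ \Longrightarrow\ |s|_p\le1.\tag{3}$$
Suppose that there is none. Fix $s_0<1$ in $E$. For each prime $p$ dividing the numerator of $c$ or of $s_0$, choose $s<1$ in $E$ with $|s|_p>1$. Call the resulting numbers $s_1,\dots,s_q$. Replacing $s_0,\dots,s_q$ by powers, we may assume $\sum s_i<1/2$.

Let $Q$ be their least common denominator, and put $n_i=Qs_i$ and $\nu=\sum n_i$. Then $\nu+1\le2\nu<Q$. Since $\max_i|s_i|_p\ge1$ for every prime $p$, the $n_i$ have greatest common divisor 1. Also, every prime dividing the numerator of $c$ divides $Q$.

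Choose an integer $H\ge1$ such that every integer $b\ge H$ is a sum of copies of the $n_i$. We claim that every integer $b\ge H_N=H(\nu+1)^{N-1}$ is a sum of monomials of degree $N$ in the $n_i$. Indeed, if $b\ge H_{N+1}$, then $b-\nu H_N\ge H$. Hence $b=\sum n_ib_i$ with integers $b_i\ge H_N$, and induction applies.

For large $N$, the number $Q^N/c$ is an integer exceeding $H_N$. Fix such an $N$. Then $1/c$ is a sum of monomials of degree $N$ in the $s_i$. Hence, for every $n$, the number $c^{-n-1}$ is a sum of monomials of degree at most $N(n+1)$.

Among all such sums take one with the fewest summands. The monomial 1 does not occur, since $c^{-n-1}<1$. No monomial $s_i\pi$ occurs $Q$ times, since these copies could be replaced by $n_i<Q$ copies of $\pi$. So there are at most $Q\,(N(n+1)+1)^{q+1}$ summands, which is at most $2^n$ for large $n$. Now (2) gives $1/c\in E$, a contradiction. This proves (3).

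Put
$$t=\inf\Big\{\frac{\log|s|_p}{\log s}:s\in E,\ s<1\Big\}\ge0.$$
Then $|s|_p\le s^t$ for all $s\le1$ in $E$. Suppose that $s'\in E$, $s'>1$ and $|s'|_p>(s')^t$. Choose $s<1$ in $E$ with $\log|s|_p/\log s<\log|s'|_p/\log s'$. There are then positive integers $b,b'$ with
$$\frac{-\log|s|_p}{\log|s'|_p}<\frac{b'}b<\frac{-\log s}{\log s'}.$$
The element $s^b(s')^{b'}$ violates (3).

ii) Suppose that $E^{-1}$ is $c'$-additive, and take $p,t$ from i). For a large integer $b$, let $L=\operatorname{lcm}(1,\dots,b)$, and choose $v$ so that $\sigma=p^v/L$ lies in $[b,pb)$. Since $|L|_p\ge1/b$,
$$|1/\sigma|_p=\sigma L\,|L|_p\ge L.\tag{4}$$

The fractions $1/j$, $j\le b$, generate the group $L^{-1}\mathbb Z$. So $\sigma=\sum_{j\le b}w_j/j$ with integers $w_j$, where we may take $0\le w_j<j$ for $j\ge2$. This forces $0\le w_1<pb$. Thus $\sigma$ is a sum of at most $b^2+pb$ such fractions.

Let $n$ be the least integer with $2^n\ge b^2+pb$. By (2), $c^nj\in E$ for $j\le b$. By (2) applied to $E^{-1}$, we get $(c'/c)^n\sigma\in E^{-1}$. Applying i) to the reciprocal of this number, and using $\sigma\ge1$, gives $|1/\sigma|_p\le K^n$ with $K$ independent of $b$.

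By (4), $L$ is then bounded by a polynomial in $b$. This is false, because $L\ge\prod_{i\le r}(b/p_i)$ for any distinct primes $p_1,\dots,p_r$. ∎

## 4. Existence of Optimal Solutions

In this section the exponents are arbitrary positive reals, and the functions need not be semialgebraic.

**Theorem 3.** *Consider an admissible problem $P_D$ over a dictionary of nonresonant type. Let $v\in\mathbb R$, and let $\{x_n\}$ satisfy*
$$\limsup f(x_n)\le v,\qquad\limsup F_j(x_n)\le0\quad(j=1,\dots,q).$$
*Then:*

*i) the set $\{x\in D:f(x)\le v\}$ is nonempty;*

*ii) this set is unbounded if $\{x_n\}$ is unbounded.*

*In particular, the dictionary is solvable.*

*Proof.* List all the nonlinear terms of the problem as $\varepsilon_ic_iG_i(A_{i1}x,A_{i2}x,\dots)$. Here $G_i$ has growth $\gamma_i$, with $\varepsilon_i=1$ for a term from $\mathcal G$ and $\varepsilon_i=-1$ for a term from $\mathcal H$. Replacing each $G_i$ by a new variable $y_i$ gives affine functions $\hat f,\hat F_j$. Let $\Pi$ be the polyhedron of the points $z=(x,y,s)$ such that
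$$y\ge0,\qquad\hat f(x,y)\le v+s,\qquad\hat F_j(x,y)\le s\quad(j=1,\dots,q).$$
It suffices to find points of $\Pi$ with $s=0$ and
$$\varepsilon_i\big(y_i-G_i(A_{i1}x,A_{i2}x,\dots)\big)\ge0\quad\text{for all } i.\tag{5}$$

Let $y_{in}$ be the value of $G_i$ at $x_n$. There are $s_n\to0$ such that $z_n=(x_n,y_n,s_n)\in\Pi$. In case ii), pass first to a subsequence with $\|x_n\|\to+\infty$. Apply Lemma 1 to $z_n$, and let $w=\lim w_n$.

The *level* of an affine map $B$ is the least $k$ such that the linear part of $B$ does not vanish at $d_k$, or $\infty$ if there is no such $k$. If the level is a finite $k$, then $\|Bz_n\|\asymp\tau_{kn}$. If it is infinite, then $Bz_n\to Bw$.

Let $k(i,j)$ be the level of $A_{ij}x$, and $k(i,0)$ that of $y_i$. Call the term $i$ *active* if $k(i,j)$ is finite for some $j\geq1$. By Definition 1, this happens exactly when $k(i,0)$ is finite. For an active term and $b\in\mathbb R^l$, put
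$$R_i(b)=\varepsilon_i\Big(b_{k(i,0)}-\sum_{j\geq1}\gamma_{ij}b_{k(i,j)}\Big),\qquad\text{where } b_\infty=0.$$

By Definition 1 these linear forms are bounded along $b^n=(\log\tau_{kn})_k$. So $b^n$ stays at bounded distance from their common kernel. Since $b^n_l\to+\infty$ and $b^n_k-b^n_{k+1}\to+\infty$, this kernel contains a vector $a$ with $a_1>\dots>a_l>0$.

Identify the $k$-th coordinate with the symbol $[a_k]$. The $R_i$ then become relations, so no nontrivial nonnegative combination of them vanishes. By Gordan's theorem there is $\mu$ with $R_i(\mu)>0$ for all active $i$. For small $\eta>0$, the vector $b=a+\eta\mu$ satisfies
$$b_1>\dots>b_l>0,\qquad R_i(b)>0\ \text{ for all active } i.$$

Define
$$z(T)=w+\sum_kT^{b_k}d_k.$$
Let $B$ be a real affine function which is nonnegative at every $z_n$. If its level is infinite, then $Bz(T)=\lim Bz_n\ge0$. If its level is a finite $k$, then its linear part is positive at $d_k$, so $Bz(T)\to+\infty$. Hence $z(T)\in\Pi$ for large $T$. Moreover $s(T)=0$, because $s_n\to0$.

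It remains to check (5). For a term which is not active, the arguments of $G_i$ and the value of $y_i$ at $z(T)$ are the limits of those at $z_n$. So (5) follows from semicontinuity. For an active term,
$$y_i(T)\asymp T^{b_{k(i,0)}},\qquad G_i\asymp T^{\sum_j\gamma_{ij}b_{k(i,j)}},$$
and (5) follows for large $T$ from $R_i(b)>0$. This proves i).

In case ii) the map $z\mapsto x$ has finite level, so $\|x(T)\|\to+\infty$. Solvability follows by taking for $v$ the infimum of the problem. ∎

Thus, for these problems, properties iii)–vii) in the chain of [8, Theorem 4] are equivalent. The boundedness of the optimal set is characterized as well.

**Corollary 1.** *Consider an admissible problem with $D\ne\emptyset$ over a dictionary of nonresonant type. Then:*

*i) $S_D\ne\emptyset$ if and only if $\inf_Df>-\infty$;*

*ii) $S_D$ is nonempty and bounded if and only if $\liminf_{x\in D,\ \|x\|\to+\infty}f(x)>\inf_Df$.*

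*Proof.* Statement i) is solvability. If the inequality in ii) holds, then $f$ has a nonempty compact sublevel set on $D$. If it fails and $S_D\neq\emptyset$, there is an unbounded minimizing sequence, and ii) of Theorem 3 applies. ∎

**Remark 1.** In Theorem 3 the family $\mathcal G$ may also contain the functions $\prod\|u_j\|^{\alpha_j}$ with $\alpha\in\mathcal A$. If one factor tends to 0 along $z_n$, then it vanishes at $z(T)$. In that case (5) follows from $y\ge0$, and the term is not counted as active. Otherwise the term obeys the bounds of Definition 1 along $z_n$ and $z(T)$, and the proof is unchanged.

## 5. Characterization of solvable dictionaries

From now on the functions of the dictionary are semialgebraic. Restricting them to half-lines shows that the entries of their exponents are rational.

**Theorem 4.** *Let $(\mathcal G,\mathcal H)$ be a semialgebraic dictionary of type $(\mathcal A,\mathcal B)$, and suppose that no exponent has an entry or a degree equal to 1. The following properties are equivalent:*

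*i) $(\mathcal G,\mathcal H)$ is solvable;*

*ii) one of the pairs $(\mathcal A,\mathcal B)$, $(\mathcal B,\mathcal A)$ satisfies $(C_\infty)$, or $(C_p)$ for some prime $p$;*

*iii) $(\mathcal A,\mathcal B)$ is nonresonant;*

*iv) every dictionary of type $(\mathcal A,\mathcal B)$, semialgebraic or not, is solvable.*

Only i) ⇒ ii) remains to be proved. Until that proof is complete, we assume that the dictionary is semialgebraic and solvable.

Call a set *representable* if it is a linear image of the feasible region of an admissible problem. Representable sets are semialgebraic. They are preserved by products, finite intersections, and affine images and preimages. They are also closed, since minimizing the maximum-norm distance from a point to such a set is an admissible problem.

Let $\mathcal L$ be the set of germs at $+\infty$ of the functions $\varphi$ for which $\{(x,y):x\ge x_0,\ y\ge\varphi(x)\}$ is representable for some $x_0$. Put
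$$U^+=\{\varphi:\varphi\in\mathcal L,\ \varphi\to+\infty\},\qquad U^-=\{\varphi:-\varphi\in\mathcal L,\ \varphi\to+\infty\}.$$
These sets have the following properties.

- $\mathcal L$ is a convex cone containing the affine functions.
- Germs in $U^\pm$ are increasing. Hence $U^+$ is closed under composition, and $\varphi\in U^+$ if and only if its inverse $\varphi^{-1}$ is in $U^-$.
- If the vertical sections of a representable plane set are nonempty and bounded below for large $x$, their minima form a germ in $\mathcal L$. The same holds for the negatives of the maxima, when the sections are bounded above.
- No germ in $\mathcal L$ is positive with limit 0, since $(0,+\infty)$ would then be representable.

Let $E$ be the set of the orders of the germs in $U^+$. It is a monoid, and $E^{-1}$ is the set of the orders of the germs in $U^-$.

**Lemma 3.** *Let $\alpha\in\mathcal A$. Then:*

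*i) the entries and the degree of $\alpha$ belong to $E$;*

*ii) if $e,e'$ are entries of $\alpha$ in different positions and $k,k'\in E$, then $ek+e'k'\in E$;*

*iii) if moreover $e'k'<1$, then $ek/(1-e'k')\in E$.*

*The same statements hold with $\mathcal B$ and $E^{-1}$ in place of $\mathcal A$ and $E$.*

*Proof.* Take $g\in\mathcal G$ of growth $\alpha$, and restrict each of its arguments to a half-line or to 0. This gives i). For a multiple $\alpha$ it also gives a function $g(u,v)\asymp u^ev^{e'}$ for $u,v\ge1$.

Let $\varphi,\psi\in U^+$ have orders $k,k'$. For ii), minimize $y$ subject to
$$y\ge g(u,v),\qquad u\ge\varphi(x),\qquad v\ge\psi(x).$$
The minimum has order $ek+e'k'$.

For iii), replace the last constraint by $v\ge\psi(y)$, $y\ge y_0$. Every feasible $y$ satisfies $x^{ek}y^{e'k'}\lesssim y$. Conversely, $y=Kx^{ek/(1-e'k')}$ is feasible for a large constant $K$ and all large $x$.

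For $\mathcal B$, take $\varphi,\psi\in U^-$, reverse the three nonlinear inequalities, add $u,v\ge1$, maximize $y$, and take $K$ small. ∎

The next lemma is the reason why lower order terms can never restore existence.

**Lemma 4.** *If $k\in E$ and $1/k\in E$, then $k=1$.*

*Proof.* Suppose that $k>1$. There are $\varphi\in U^+$, $\psi\in U^-$ and $\delta>0$ such that both germs are $x^k(1+O(x^{-\delta}))$.

*Step 1: approximate multiplication.* If $\varphi-\psi=O(x^{k-1})$, replace $\varphi(x)$ by $\varphi(x+K)$ with $K$ large, decreasing $\delta$ if necessary. We may therefore assume that $\varphi-\psi\in\mathcal L$ has order $k-\delta_0$, with $0<\delta_0\le1$. Put $\theta=1-\delta_0/k$.

If $\varphi-\psi$ is positive, then $k-\delta_0\in E$, and so $\theta\in E$. If it is negative, then $1/\theta\in E$, and $\theta^{-j}/k\in[\theta,1)$ for a suitable integer $j\ge0$. In both cases there is $\sigma\in U^+$ whose order $e_0$ satisfies $1-\delta_0<e_0<1$.

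Hence $\varphi(u)-\psi(u)=o(u^{k-1}\sigma(u))$. The derivatives of $\varphi$ and $\psi$ are asymptotic to $ku^{k-1}$. So, uniformly for large $u$ and $\sigma(u)\le v\le u$,
$$\begin{aligned}\Phi(u,v)&=\varphi(u+v)-\psi(u)\asymp u^{k-1}v,\\ \Psi(u,v)&=\psi(u+v)-\varphi(u)\asymp u^{k-1}v.\end{aligned}\tag{6}$$

*Step 2: $E=\mathbb Q_{>0}$.* It suffices to treat a rational $e\in(1,k)$. Write $e=1+j(k-1)/N$ with integers $0<j<N$, where $N$ is so large that $(k^2-1)/N<1-e_0$. For large $x$, consider the constraints
$$x=u_0\le u_1\le\dots\le u_N,\qquad u_N\ge\varphi(x),$$
and, for $0<i<N$,
$$\sigma(u_{i+1})\le v_i,w_i\le u_{i-1},$$
$$\Phi(u_{i+1},v_i)\le K\Psi(u_i,w_i),\qquad\Phi(u_{i-1},w_i)\le K\Psi(u_i,v_i).$$
They define a representable set, since after rearranging, $\varphi$ and $\sigma$ occur only on the smaller side and $\psi$ only on the larger one.

Multiplying the last two inequalities and using (6) gives $u_{i-1}u_{i+1}\lesssim u_i^2$. So $\log u_i$ is concave in $i$ up to bounded errors, and therefore $x^e\lesssim u_j$.

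Conversely, put $\zeta=(\varphi(x)/x)^{1/N}$ and
$$u_i=x\zeta^i,\qquad w_i=u_{i-1},\qquad v_i=u_{i-1}\zeta^{1-k}.$$
By the choice of $N$, we have $v_i=u_{i+1}\zeta^{-1-k}\ge\sigma(u_{i+1})$ for large $x$. Also $u_{i+1}^{k-1}v_i=u_i^{k-1}w_i$ and $u_{i-1}^{k-1}w_i=u_i^{k-1}v_i$. By (6), this point is feasible if the constant $K$ is large enough. The minimum of $u_j$ therefore has order $e$.

*Step 3: uniform accuracy.* Let $e>0$ be rational. By Step 2 there are $\chi\in U^+$ and $\eta>0$ with $\chi=x^e(1+O(x^{-\eta}))$. Choose $n$ with $\eta k^n\ge\delta$, and consider
$$(\psi^{-1})^{\circ n}\circ\chi\circ\varphi^{\circ n}\in U^+.$$
Each application of $\varphi$, and that of $\chi$, contributes a relative error $O(x^{-\delta})$. We have $\psi^{-1}(y)=y^{1/k}(1+O(y^{-\delta/k}))$, and $\psi^{-1}$ is applied to arguments of order at least $ek$. So each application of it contributes $O(x^{-\delta e})$. The composite germ is thus $x^e(1+O(x^{-\delta\min(1,e)}))$.

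Doing the same for $1/e$ and inverting gives a germ in $U^-$ with the same estimate. Hence, for every rational $e\ge1/2$ and for both signs, $\mathcal L$ contains a germ
$$\pm x^e+O(x^{e-\delta/2}).\tag{7}$$

*Step 4: cancellation.* Take a germ $\pm x^2+O(x^a)$ in $\mathcal L$, with $a<2$. Its error has finitely many Puiseux terms of exponent above $1/2$. Cancel all of them by adding positive multiples of germs (7). The new error is $O(x^{\max(a-\delta/2,\,1/2)})$. After finitely many rounds we obtain $\varphi_2\in U^+$ and $\psi_2\in U^-$, both equal to $x^2+O(x^{1/2})$.

Choose $\chi\in U^+$ asymptotic to $x^{3/4}$. Then
$$\psi_2^{-1}\big(\varphi_2(x)+\chi(x)\big)-x$$
belongs to $\mathcal L$ and is asymptotic to $\frac12x^{-1/4}$. It is positive with limit 0, which is impossible. ∎

*Proof of Theorem 4.* Theorem 2 gives ii) ⇒ iii), Theorem 3 gives iii) ⇒ iv), and iv) ⇒ i) is trivial.

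i) ⇒ ii) The conclusions of Lemmas 3 and 4 are symmetric under the exchange of $(\mathcal A,E)$ with $(\mathcal B,E^{-1})$. If $E\subseteq[1,+\infty)$, then i) of Lemma 3 and the hypothesis on entries and degrees give $(C_\infty)$. If $E\subseteq(0,1]$, they give $(C_\infty)$ for $(\mathcal B,\mathcal A)$.

Assume now that $E$ has elements on both sides of 1. From here on the hypothesis on the degrees is not used. The multipliers lie in $E$ and differ from 1. By Lemma 4, no nonempty product of them equals 1. If all the exponents are simple, then $(C_p)$ holds with $t=0$ for any large prime $p$.

Otherwise, by symmetry, some $\alpha\in\mathcal A$ has two entries $e,e'$. For $k,k'\in E$, Lemma 3 gives
$$ee'(k+k')=e(e'k)+e'(ek')\in E.$$
So $E$ is $ee'$-additive. Multiplying by a large element of $E$, it is $c$-additive for some $c>1$, and $1/c\notin E$ by Lemma 4. Thus Lemma 2 applies.

A multiple exponent in $\mathcal B$ would likewise make $E^{-1}$ $c'$-additive for some $c'$. So all the exponents in $\mathcal B$ are simple. Moreover, there are $p$ and $t\ge0$ with $|s|_p\le s^t$ on $E$.

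It remains to obtain the strict inequalities. Call a multiplier $e$ *tight* if $|e|_p=e^t$.

Suppose that $t>0$. If there were tight multipliers on both sides of 1, some product of their positive powers would have $p$-adic absolute value 1. By tightness it would equal 1, which has been excluded. So a small change of $t$ makes all the inequalities strict.

Suppose that $t=0$. If no tight multiplier is smaller than 1, a small increase of $t$ again suffices. Otherwise let $e_0<1$ be tight. Suppose that a multiple exponent has a tight entry $e'$, and let $e$ be an entry in another position. For large $j$, the number $\kappa=e'e_0^j$ satisfies $\kappa<1$ and $|\kappa|_p=1$. So $|1-\kappa^n|_p<|e|_p$ for some $n\ge1$. Since $\kappa^n/e'\in E$, iii) of Lemma 3 gives $e/(1-\kappa^n)\in E$. This element has $p$-adic absolute value greater than 1, a contradiction. Hence $(C_p)$ holds. ∎

The next corollary explains the production models of the Introduction.

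**Corollary 2.** *Consider a dictionary made of one semialgebraic function, used with either one of the two signs, whose growth has all entries smaller than 1 and degree greater than 1. It is solvable if and only if the numerators of the entries, in lowest terms, have a common prime factor.*

*Proof.* Condition $(C_\infty)$ fails for both pairs. Condition $(C_p)$ requires $|\alpha_j|_p<\alpha_j^t\le1$ for all $j$. If $p$ divides all the numerators, it holds with $t=0$. ∎

**Corollary 3.** *Consider a semialgebraic dictionary in which all entries are integers greater than 1, $\mathcal A$ contains a multiple exponent, and $\mathcal B\ne\emptyset$. It is solvable if and only if the following conditions hold:*

*i) every $\beta\in\mathcal B$ is simple;*

*ii) no nonempty product of entries from $\mathcal A$ equals a product of elements of $\mathcal B$, with repetitions allowed;*

*iii) some prime divides every entry of every multiple exponent, and divides no $\beta\in\mathcal B$.*

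*Proof.* Only $(C_p)$ for $(\mathcal A,\mathcal B)$ can hold. The inequality $|1/\beta|_p\le\beta^{-t}$ means that $t=0$ and $p\nmid\beta$. ∎

**Example 2.** The following cases illustrate the criterion.

i) Let the objective and the constraint functions be sums of an affine function, of products of even powers of affine functions, and of terms $-\|Ax+b\|^k$ with $k\ge3$ odd. Condition $(C_2)$ holds with $t=0$. By Theorem 3 and Remark 1, every finite infimum is attained.

ii) The parameter $t$ cannot be dropped. The type $\mathcal A=\{(4/5,4/5),(5/2)\}$, $\mathcal B=\emptyset$ satisfies $(C_2)$ with $t=1$, but no condition $(C_p)$ with $t=0$.

iii) Replace $5/2$ by $9/8$ in ii). The only possible prime is still 2, and it would require both $t<7$ and $t>17$. So no semialgebraic dictionary of this type is solvable, although no product of its multipliers equals 1.

iv) Suppose that both $\mathcal A$ and $\mathcal B$ contain a multiple exponent. Under the hypotheses of Theorem 4, only $(C_\infty)$ can give solvability. By Theorems 1 and 3, almost all real exponents give it nevertheless.

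For pure products of powers we can also settle the cases excluded from Theorem 4, which include constant returns to scale. The function $1+|w|$ has no influence on solvability, since a problem can be split according to the sign of $w$. We therefore leave it out.

**Theorem 5.** *Consider a dictionary of functions $\prod(1+|w_j|)^{\gamma_j}$ of real variables, with rational exponents, not containing $1+|w|$.*

*i) If some entry equals 1, or some $\beta\in\mathcal B$ has degree 1, the dictionary is not solvable.*

*ii) Suppose that i) does not apply and that some $\alpha\in\mathcal A$ has degree 1. Then the dictionary is solvable if and only if all the degrees in $\mathcal A$ are at most 1 and all the entries in $\mathcal B$ exceed 1.*

*Proof.* i) Let $u,v\ge1$. An entry equal to 1 makes one of the constraints $uv^e\le2u-1$ and $uv^e\ge2u+1$ admissible, for some $e>0$. The supremum, respectively the infimum, of $v$ is $2^{1/e}$, and it is not attained.

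If $\deg\beta=1$, then $y\le u^\theta(u+1)^{1-\theta}$ is admissible for some $\theta\in(0,1)$. The supremum $1-\theta$ of $y-u$ is not attained.

ii) ⇒) The entries of $\alpha$ are smaller than 1. If $E$ contained a number greater than 1, the proof of Theorem 4 would give $(C_p)$ for $(\mathcal A,\mathcal B)$. Then $|\alpha_j|_p<1$ for all $j$, which contradicts $\sum\alpha_j=1$. So $E\subseteq(0,1]$, and i) of Lemma 3 gives the claim.

⇐) Split the problem according to signs, and introduce a variable $y\ge0$ for each nonlinear term. We must then minimize an affine function over finitely many sets $Z$. Each is defined by linear constraints and by constraints $y\ge u^\alpha$ or $y\le u^\beta$, where $u^\gamma=\prod u_j^{\gamma_j}$ and the linear constraints include $u_j\ge1$. By Proposition 1 it suffices to show that $Z$ is asymptotically-linear.

Let $z_n\in Z$ diverge in the direction $d$, and let $\rho>0$. The linear constraints hold at $z_n-\rho d$ for large $n$. For a given nonlinear constraint, let $d_u\ge0$ and $d_y\ge0$ be the rates of change of $u$ and $y$ along $d$.

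Consider $y\le u^\beta$. If $d_u=0$, the constraint is clearly preserved. Otherwise $(u_n-\rho d_u)^\beta/\|z_n\|\to+\infty$, and it holds for large $n$.

Consider $y\ge u^\alpha$. Both $u_n^\alpha/\|z_n\|$ and $(u_n-\rho d_u)^\alpha/\|z_n\|$ tend to $\lambda$, where $\lambda=d_u^\alpha$ if $\deg\alpha=1$ and $\lambda=0$ otherwise. Hence $d_y\ge\lambda$. If $d_y>\lambda$, the constraint holds for large $n$. If $d_y=\lambda$, it follows from
$$(u_n-\rho d_u)^\alpha\le u_n^\alpha-\rho\lambda,$$
which holds by superadditivity in degree 1 and by monotonicity in lower degree. ∎

**Remark 2.** These results differ from the earlier ones in the following respects.

i) The characterizations in [8, 13, 17] examine the sequences or curves of an individual problem. Theorem 4 decides all the problems over a dictionary at once, from finitely many rational numbers.

ii) The hypotheses of [2, 3, 16] are geometric. Theorem 3 uses only semicontinuity and growth, and $(C_p)$ allows superlinear terms of both signs.

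iii) Theorem 4 does not contain the theorems of [1, 11]. Those allow resonant exponents, but only in the objective and over a polyhedron.

iv) The classification is limited to functions having a growth in the sense of Definition 1. Arbitrary semialgebraic functions of several variables are not classified here.

## References

1. V. G. Andronov, E. G. Belousov and V. M. Shironin, "On solvability of the problem of polynomial programming" (in Russian), *Izv. Akad. Nauk SSSR Tekhn. Kibernet.*, no. 4, pp. 194–197, 1982.
2. A. Auslender, "Existence of optimal solutions and duality results under weak conditions", *Math. Program.*, Vol. 88, pp. 45–59, 2000.
3. E. G. Belousov and D. Klatte, "A Frank–Wolfe type theorem for convex polynomial programs", *Comput. Optim. Appl.*, Vol. 22, pp. 37–48, 2002.
4. G. M. Bergman, "The logarithmic limit-set of an algebraic variety", *Trans. Amer. Math. Soc.*, Vol. 157, pp. 459–469, 1971.
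5. D. P. Bertsekas and P. Tseng, "Set intersection theorems and existence of optimal solutions", *Math. Program.*, Vol. 110, pp. 287–314, 2007.
6. J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.
7. M. Bodirsky, P. Jonsson and T. von Oertzen, "Essential convexity and complexity of semi-algebraic constraints", arXiv:1210.0420, 2012.
8. R. Cambini and L. Carosi, "Coercivity concepts and recession functions in constrained problems", Report n. 185, Dipartimento di Statistica e Matematica Applicata all'Economia, Università di Pisa, 2000.
9. S. T. Dinh, H. V. Ha and T. S. Pham, "A Frank–Wolfe type theorem for nondegenerate polynomial programs", *Math. Program.*, Vol. 147, pp. 519–538, 2014.
10. M. Dudík, R. E. Schapire and M. Telgarsky, "Convex analysis at infinity: an introduction to astral space", arXiv:2205.03260, 2022.
11. M. Frank and P. Wolfe, "An algorithm for quadratic programming", *Naval Res. Logist. Quart.*, Vol. 3, pp. 95–110, 1956.
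12. D. K. Harrison, "Finite and infinite primes for rings and fields", *Mem. Amer. Math. Soc.*, no. 68, 1966.
13. J. H. Lee, G. M. Lee and T. S. Pham, "Existence theorems for optimal solutions in semi-algebraic optimization", arXiv:2308.05349, 2023.
14. Z.-Q. Luo and S. Zhang, "On extensions of the Frank–Wolfe theorems", *Comput. Optim. Appl.*, Vol. 13, pp. 87–110, 1999.
15. D. Marker, Y. Peterzil and A. Pillay, "Additive reducts of real closed fields", *J. Symbolic Logic*, Vol. 57, pp. 109–117, 1992.
16. J. E. Martínez-Legaz, D. Noll and W. Sosa, "Non-polyhedral extensions of the Frank-and-Wolfe theorem", arXiv:1805.03451, 2018.
17. T. S. Pham, "Tangencies and polynomial optimization", arXiv:1902.06041, 2019.
18. "An extension of the Frank–Wolfe theorem", preprint, arXiv:2612.08692, 2026.
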